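\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sM}{\mathscr{M}}

\title{Private Linear Transformation with Joint Privacy:\\ A Short Proof of the Capacity over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-server Private Linear Transformation with joint privacy, a user computes $L$ linear combinations of $D$ out of $K$ stored messages without revealing which $D$ messages are involved. For a uniformly random Maximum Distance Separable (MDS) coefficient matrix, Esmati, Heidarzadeh, and Sprintson gave the capacity as $L/(K-D+L)$. We give a short, self-contained proof for all $K,D,L$. The upper bound holds over every field, and it is attained exactly, with perfect privacy, over every sufficiently large coefficient field. A four-message example shows that some condition on the field is necessary. The converse is the observation that the answer and $D-L$ messages determine the whole dataset. In the matching protocol, the server zeroes out $D-L$ messages in a way that leaves the user's demand unchanged.
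\end{abstract}

\section{Introduction}

This work revisits the problem of \emph{Private Linear Transformation (PLT)}, introduced by Esmati, Heidarzadeh, and Sprintson~\cite{EHS}. A server holds $K$ messages, and a user wants $L$ linear combinations of $D$ of them, for instance a low-dimensional projection of selected attributes of a dataset. Under \emph{joint privacy}, the server must learn nothing about the set of $D$ indices. The resulting problem is abbreviated \emph{JPLT}. The case $L=D$ is Private Information Retrieval (PIR), where a single server must send everything~\cite{CGKS}. The case $L=1$ is Private Linear Computation, where $K-D+1$ downloaded symbols suffice over a large enough field~\cite{HS}.

The main theorem of~\cite{EHS} gives the capacity of JPLT with MDS coefficient matrices as $L/(K-D+L)$. Its converse applies the chain rule along $K-D+1$ overlapping supports and finds a new independent linear combination in each. Its protocol dualizes the code of the demand, extends the dual to a longer MDS code, and dualizes again. The user decodes by row reduction, and privacy is argued from the structure of the subcodes of an MDS code. The extended version~\cite{HES} keeps this converse and this protocol, and adds a converse by contradiction and a second protocol for a model with full-rank coefficient matrices. It also makes the role of the field explicit: the converse is for every field, and achievability is for sufficiently large fields~\cite[footnote~5]{HES}.

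\subsection{Main Contributions}

We prove the theorem in this form. Both directions concern the $r=D-L$ symbols that the user does \emph{not} download.

For the converse, we show that the answer and the first $r$ messages determine all $K$ messages. The bound then takes one inequality.

For achievability, the query is a single $r\times K$ matrix. The server uses its rows to cancel the first $r$ messages, and the user applies the original coefficient matrix to the result. There is no second dualization, no row reduction by the user, and no analysis of subcodes. Privacy is a one-line computation.

The protocol needs a random MDS matrix in which every set of $D$ columns forms a uniformly distributed MDS matrix. We construct one using a union bound and inclusion--exclusion. This also settles a point left open in~\cite{EHS}. The privacy argument there shows that every support is compatible with the query. The posterior probability of a support, however, depends on how the extension is drawn, and this is specified only for Generalized Reed--Solomon (GRS) coefficient matrices. Every protocol that attains the bound must produce such a random matrix (Remark~\ref{rem:necessary}).

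Several ideas are borrowed. Placing a parity-check matrix of the demand inside a longer MDS matrix comes from~\cite{EHS}. Our converse follows the pattern of the converse for PIR with private side information~\cite{KGHES}, with $r$ messages playing the part of the side information. The reweighting in Lemma~\ref{lem:balanced} is a technique from fractional clique decompositions. The closest instance we know is due to Delcourt, Lesgourgues, and Postle~\cite[Corollaries~2.5 and~2.6]{DLP}, following Montgomery~\cite{Mon}; see also~\cite[Lemma~6.3]{GKLO}. The invertibility of the inclusion matrix is due to Gottlieb~\cite{Got}, and an inclusion--exclusion proof, credited to Wilson, appears in~\cite[Section~7]{Kee}. We prove what we need from these sources.

\section{Problem Setup}

We use the model of~\cite{EHS}. Bold symbols are random variables, and $[m]=\{1,\dots,m\}$. A set in a subscript selects coordinates of a vector, or columns of a matrix, in increasing order. A matrix with $k$ rows and at least $k$ columns is \emph{MDS} if any $k$ of its columns are linearly independent.

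Fix integers $1\le L\le D\le K$, a finite field $\F_p$ of order $p$, and a finite extension $\F_q$ of it. Put
\[
r\triangleq D-L,\qquad \theta\triangleq\log_2 q .
\]
Write $\sW$ for the family of $D$-subsets of $[K]$, and $\sV$ for the set of $L\times D$ MDS matrices over $\F_p$. The model presupposes $\sV\neq\emptyset$, which Vandermonde matrices guarantee when $p\ge D$.

The dataset $\mathbf X\in\F_q^K$, the support $\mathbf W\in\sW$, and the coefficient matrix $\mathbf V\in\sV$ are independent and uniform. The \emph{demand} is $\mathbf Z=\mathbf V\mathbf X_{\mathbf W}$. The user forms a query $\mathbf Q$ from $(\mathbf W,\mathbf V)$ and private randomness, so $(\mathbf W,\mathbf V,\mathbf Q)$ is independent of $\mathbf X$. The server returns an answer $\mathbf A$ that is a function of $(\mathbf Q,\mathbf X)$. A \emph{JPLT protocol} must satisfy two conditions:
\begin{itemize}
\item \emph{Joint privacy:} $\mathbf Q$ is independent of $\mathbf W$.
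\item \emph{Recoverability:} $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.
\end{itemize}
Its \emph{rate} is $H(\mathbf Z)/H(\mathbf A)=L\theta/H(\mathbf A)$, and the \emph{capacity} is the supremum of these rates.

\section{A Necessary Condition for JPLT Protocols}

We need the necessary condition of~\cite{EHS} in a form that holds for each query separately.

\begin{lemma}\label{lem:nc}
Fix a JPLT protocol and a query $Q$ of positive probability. For each $W\in\sW$ there is $V^{(W)}\in\sV$ such that all datasets $X$ with the same answer to $Q$ have the same value of $V^{(W)}X_W$.
\end{lemma}

\begin{proof}
By privacy, $\Pr(\mathbf W=W,\mathbf Q=Q)>0$. Choose $V^{(W)}$ so that the event $\{\mathbf W=W,\ \mathbf V=V^{(W)},\ \mathbf Q=Q\}$ has positive probability. Given this event, $\mathbf X$ is still uniform on $\F_q^K$, and recoverability says that $V^{(W)}\mathbf X_W$ is a function of $\mathbf A$.
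\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $1\le L\le D\le K$. Over any fields $\F_p\subseteq\F_q$, every JPLT protocol has rate at most $L/(K-D+L)$. If $p$ is sufficiently large in terms of $K$ and $D$, then for every extension $\F_q$ a linear protocol attains this rate, and so the capacity is $L/(K-D+L)$.
\end{theorem}

The upper bound is Lemma~\ref{lem:converse}. Achievability follows from Lemmas~\ref{lem:protocol} and~\ref{lem:balanced}.

\begin{remark}\label{rem:field}
The statement in~\cite{EHS} mentions no condition on the field, but one is needed. Take $p=2$ and $(K,D,L)=(4,3,1)$, so that $\sV=\{[1\ 1\ 1]\}$. By Lemma~\ref{lem:nc}, the answer determines all four sums of three messages. Adding the three sums that contain $X_i$ gives $X_i$. The answer therefore determines the dataset, and the capacity is $1/4$ rather than $1/2$.
\end{remark}

\begin{remark}
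We do not optimize the field size or the cost of sampling the query. For GRS coefficient matrices, \cite{EHS} gives an explicit construction that needs only $p\ge K$.
\end{remark}

\section{Proof of Converse}

\begin{lemma}\label{lem:converse}
Every JPLT protocol satisfies $H(\mathbf A)\ge(K-r)\theta=(K-D+L)\theta$.
\end{lemma}

\begin{proof}
Fix a query, and let $W\in\sW$ contain $[r]$. By Lemma~\ref{lem:nc}, the answer determines $V^{(W)}X_W$. Given $X_{[r]}$, this is a system of $L$ equations in the other $L$ messages of $W$, and it is invertible because $V^{(W)}$ is MDS. These sets $W$ cover $[K]$, since $r<D$. Hence $(\mathbf Q,\mathbf A,\mathbf X_{[r]})$ determines $\mathbf X$, and
\[
K\theta=H(\mathbf X\mid\mathbf Q)\le H(\mathbf A,\mathbf X_{[r]}\mid\mathbf Q)\le H(\mathbf A)+r\theta.\qedhere
\]
\end{proof}

\section{Achievability Scheme}

If $r=0$, downloading the dataset attains the bound, so assume $r\ge1$. Let $\sM_m$ be the set of $r\times m$ MDS matrices over $\F_p$.

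Call $V\in\sV$ and $\Lambda\in\sM_D$ \emph{dual} if $V\Lambda^\T=0$. We recall a standard fact. If full-rank matrices $V$ and $\Lambda$ of these sizes satisfy $V\Lambda^\T=0$, then one is MDS exactly when the other is. Indeed, the rows of $\Lambda$ form a basis of $\ker V$, and both properties say that no nonzero vector of $\ker V$ vanishes on $r$ coordinates. So the duals of a matrix are exactly the ordered bases of its kernel. Each $V$ thus has $a=|\mathrm{GL}_r(\F_p)|$ duals, and each $\Lambda$ has $b=|\mathrm{GL}_L(\F_p)|$ duals.

Call a distribution $\mu$ on $\sM_K$ \emph{balanced} if, for $\mathbf M\sim\mu$ and every $W\in\sW$, the submatrix $\mathbf M_W$ is uniform on $\sM_D$. Given a balanced $\mu$, the protocol has three steps.

\medskip
\textbf{Step 1:} Given $(W,V)$, the user draws $M$ from $\mu$ conditioned on $VM_W^\T=0$, and sends $M$. Since $\mu$ is balanced, the conditioning event has probability $a/|\sM_D|>0$.

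\smallskip
\textbf{Step 2:} The server computes $Y=X-M^\T u$, where $u\in\F_q^r$ is chosen to make $Y_1=\dots=Y_r=0$. There is exactly one such $u$, because $M_{[r]}$ is invertible. The answer is $(Y_{r+1},\dots,Y_K)$.

\smallskip
\textbf{Step 3:} The user, who now knows all of $Y$, outputs $VY_W$.

\begin{example}
Take $(K,D,L)=(4,3,1)$ as in Remark~\ref{rem:field}, but with $p=5$. Every matrix in $\sM_3$ admits exactly $12$ fourth columns that keep it MDS, so the uniform distribution on $\sM_4$ is balanced. For the demand $X_1+2X_3+3X_4$, one possible query is
\[
M=\begin{bmatrix}1&1&0&3\\0&1&1&1\end{bmatrix}.
\]
The server takes $u=(X_1,\,X_2-X_1)^\T$ and returns $Y_3=X_1-X_2+X_3$ and $Y_4=-2X_1-X_2+X_4$. The user computes $2Y_3+3Y_4=X_1+2X_3+3X_4$. The rate is $1/2$.
\end{example}

\begin{lemma}\label{lem:protocol}
If $\mu$ is balanced, Steps 1--3 form a JPLT protocol of rate $L/(K-D+L)$.
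\end{lemma}

\begin{proof}
Recoverability holds because $VY_W=VX_W-VM_W^\T u=VX_W$. For every $M\in\sM_K$,
\[
\Pr(\mathbf Q=M\mid\mathbf W=W)
=\sum_{V\text{ dual to }M_W}\frac1{|\sV|}\cdot\frac{\mu(M)}{a/|\sM_D|}
=\frac{b\,|\sM_D|}{a\,|\sV|}\,\mu(M).
\]
This does not depend on $W$, which proves privacy. The answer lies in $\F_q^{K-r}$, so $H(\mathbf A)\le(K-r)\theta$, with equality by Lemma~\ref{lem:converse}.
\end{proof}

It remains to find $\mu$. We select its $K$ columns from a longer MDS matrix, with a slight bias that compensates for unequal numbers of extensions.

\begin{lemma}\label{lem:balanced}
If $p$ is sufficiently large in terms of $K$ and $D$, a balanced distribution exists.
\end{lemma}

\begin{proof}
Let $n=K+D$. Below, $B$ ranges over the $K$-subsets of $[n]$, and $S$ over the $D$-subsets.

\smallskip
\emph{(i) Almost all extensions are MDS.} For $\Lambda\in\sM_D$, let $\rho(\Lambda)$ be the probability that appending $K$ independent uniform columns to $\Lambda$ gives an MDS matrix. Each new column has only to avoid the hyperplanes spanned by $r-1$ earlier columns, and there are at most $2^n$ of these. Hence
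\begin{equation}\label{eq:rho}
1-K2^n/p\le\rho(\Lambda)\le1 .
\end{equation}

\emph{(ii) Nearly constant functions have positive preimages.} For a real function $f$ on the $K$-subsets, define $(\partial f)(S)=\sum_{B\supseteq S}f(B)$. If $I\subseteq[n]$ and $|I|\le D$, then $\partial$ maps the indicator $1[B\cap I=\emptyset]$ to $\binom{K-|I|}{K-D}\,1[S\cap I=\emptyset]$, and this binomial coefficient is nonzero. By inclusion--exclusion, every $D$-subset $S_0$ satisfies
\[
1[S=S_0]=\sum_{I\subseteq S_0}(-1)^{|I|}\,1[S\cap I=\emptyset].
\]
So $\partial$ is onto, and it is invertible because $\binom nK=\binom nD$. The function $\partial^{-1}1$ is the positive constant $1/\binom KD$. By continuity, there is $\delta=\delta(K,D)>0$ such that $\partial^{-1}g$ is positive whenever all values of $g$ lie in $[1,1+\delta]$.

\smallskip
\emph{(iii) The distribution.} By~\eqref{eq:rho}, for large $p$ we have $1/\rho(\Lambda)\in[1,1+\delta]$ for all $\Lambda$. Then $\sM_n$ is nonempty, and (ii) gives for each $P\in\sM_n$ a positive function $f_P$ with
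\begin{equation}\label{eq:f}
\sum_{B\supseteq S}f_P(B)=\frac1{\rho(P_S)}\qquad\text{for all }S.
\end{equation}
Draw a pair $(P,B)$ with probability proportional to $f_P(B)$. Let $\mathbf M$ be $P_B$ with its columns in uniformly random order, and let $\mu$ be the distribution of $\mathbf M$.

Fix $W\in\sW$. Then $\mathbf M_W$ is $P_S$ with its columns in uniformly random order, where $S$ is a uniformly random $D$-subset of $B$. By~\eqref{eq:f}, the pair $(P,S)$ has probability $c/\rho(P_S)$ for a constant $c$. For each $S$ and each $\Lambda\in\sM_D$, exactly $\rho(\Lambda)p^{rK}$ matrices $P\in\sM_n$ have $P_S=\Lambda$. The probability that $P_S=\Lambda$ is therefore $\binom nD\,c\,p^{rK}$, the same for all $\Lambda$. Permuting columns preserves the uniform distribution on $\sM_D$, so $\mathbf M_W$ is uniform.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The two remarks below are not part of that proof. They explain the role of Lemma~\ref{lem:balanced}.

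\begin{remark}\label{rem:shortcut}
If the capacity is taken as a supremum over fields as well as protocols, as in~\cite{HES}, then parts (ii) and (iii) can be skipped. The user takes $M_W$ to be a uniformly random dual of $V$, and fills the other columns independently and uniformly. If $M$ is MDS, the user sends it and Steps 2--3 follow. Otherwise the user sends a fixed request for the whole dataset.

Given $\mathbf W=W$, the matrix $M_W$ is uniform on $\sM_D$, so each $M\in\sM_K$ is sent with probability $|\sM_D|^{-1}p^{-r(K-D)}$. This does not depend on $W$, and hence neither does the probability $\varepsilon$ of the fixed request. Privacy is therefore exact. By~\eqref{eq:rho}, $\varepsilon\le K2^{K+D}/p$. Conditioning on the type of query gives $H(\mathbf A)\le1+(K-r+\varepsilon r)\theta$, so the rate tends to $L/(K-D+L)$ as $p\to\infty$.
\end{remark}

\begin{remark}\label{rem:necessary}
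Over a fixed field, any protocol of rate exactly $L/(K-r)$, linear or not, yields a balanced distribution. For a query $Q$, let $C_Q$ be the space of all $v\in\F_p^K$ such that the answer to $Q$ determines $v^\T X$, and put $N_Q=C_Q^\perp$. By Lemma~\ref{lem:nc}, each $x\in N_Q$ satisfies $V^{(W)}x_W=0$ for all $W$. As in Lemma~\ref{lem:converse}, such an $x$ is zero once it vanishes on any $r$ coordinates, so $\dim N_Q\le r$. On the other hand,
\[
(K-r)\theta=H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge\theta\,\mathbb E[K-\dim N_{\mathbf Q}].
\]
Thus every $N_Q$ is an MDS code of dimension $r$. Its restriction to the true support lies in $\ker V$ by recoverability, and equals $\ker V$ by dimension. By privacy, the restriction of $N_{\mathbf Q}$ to any fixed $W$ is then distributed as $\ker\mathbf V$. A uniformly random ordered basis of $N_{\mathbf Q}$ therefore has a balanced distribution.
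\end{remark}

\begin{thebibliography}{99}

\bibitem{EHS} N.~Esmati, A.~Heidarzadeh, and A.~Sprintson, ``Private linear transformation: The joint privacy case,'' arXiv:2102.01665, 2021.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{HS} A.~Heidarzadeh and A.~Sprintson, ``Private computation with side information: The single-server case,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{HES} A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The joint privacy case,'' arXiv:2106.05220, 2021.

\bibitem{KGHES} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

\bibitem{DLP} M.~Delcourt, T.~Lesgourgues, and L.~Postle, ``Fractional clique decompositions of dense hypergraphs,'' arXiv:2510.07225, 2025.

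\bibitem{Mon} R.~Montgomery, ``Fractional clique decompositions of dense graphs,'' \emph{Random Structures \& Algorithms}, vol.~54, 2019.

\bibitem{GKLO} S.~Glock, D.~K\"uhn, A.~Lo, and D.~Osthus, ``The existence of designs via iterative absorption: Hypergraph $F$-designs for arbitrary $F$,'' \emph{Mem. Amer. Math. Soc.}, vol.~284, 2023.

\bibitem{Got} D.~H. Gottlieb, ``A certain class of incidence matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, pp.~1233--1237, 1966.

\bibitem{Kee} P.~Keevash, ``A short proof of the existence of designs,'' arXiv:2411.18291, 2024.

\end{thebibliography}

\end{document}
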